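\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tO}{\widetilde O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fm}{\mathfrak m}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Balanced Barrier and the Max-Cut Semidefinite Program\\ Faster than $n^{2.5}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

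\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that solves the Max-Cut semidefinite program (SDP) on $n$ vertices to accuracy $\epsilon$ in $O(n^{5/2-\delta}\log(1/\epsilon))$ real arithmetic operations, for a small absolute constant $\delta>0$. The previous bound was $n^{\omega+1/2+o(1)}=n^{11/4+o(1)}$, and $n^{5/2}$ is the cost of just one dense matrix--vector product in each of $\sqrt n$ interior-point iterations. The same exponent holds for every SDP of order $n$ whose constraint matrices are given as combinations of $O(n)$ rank-one matrices, provided that the dual region is bounded and an interior point is known. The proof combines a variant of the matrix Lee--Sidford barrier, defined by a matrix Dyson equation, with a sampling procedure that replaces polynomially many Newton steps in $n^{2+o(1)}$ total time.
\end{abstract}

\tableofcontents

\section{Introduction}

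The relaxation of Max-Cut by Goemans and Williamson~\cite{GW95} is the basic example of a semidefinite program in algorithm design. It is an instance of the primal problem
\begin{equation}\label{eq:primal}
 \max_{X\succeq0}\ \langle C,X\rangle\quad\text{subject to}\quad \cA(X):=(\langle A_i,X\rangle)_{i\in[m]}=b,
\end{equation}
with symmetric $n\times n$ matrices $A_i$ and $C$, whose dual is
\begin{equation}\label{eq:dual}
 \min_{y\in\R^m}\ b^\top y\quad\text{subject to}\quad S(y):=\sum_iy_iA_i-C\succeq0.
\end{equation}
For Max-Cut, $m=n$, $A_i=e_ie_i^\top$ and $b=\mathbf 1$. Many other SDPs also have a dense objective and very simple constraints. We say that the constraints have a \emph{rank-one representation of size $n$} if we are given
\begin{equation}\label{eq:rep}
 \mathsf A=[\mathsf a_1\ \cdots\ \mathsf a_n]\in\R^{n\times n},\quad \mathsf T\in\R^{n\times m}
 \qquad\text{with}\qquad A_i=\sum_{l=1}^n\mathsf T_{li}\,\mathsf a_l\mathsf a_l^\top .
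\end{equation}
After padding the slack with an identity block, this covers any $O(n)$ rank-one terms. In particular it covers constraints with $O(n)$ nonzero entries in total, and $O(n)$ dense rank-one constraints as in phase retrieval.

An interior-point method (IPM) solves such a problem to high accuracy in $\tO(\sqrt n)$ iterations~\cite{NN94}. Its Newton matrix is obtained from an entrywise product of two Gram matrices~\cite{HRVW96,BYZ00}, so an iteration costs $n^{\omega+o(1)}$, where $\omega\leq9/4$ is the matrix multiplication exponent~\cite{Ope26}. To our knowledge, the resulting bound $n^{\omega+1/2+o(1)}$ has improved since the 1990s only through $\omega$. First-order methods such as~\cite{AK07} are faster at low accuracy, but they depend polynomially on $1/\epsilon$.

Recent work has concentrated on denser constraints. Song and Zhang~\cite{SZ26a} extended the barrier of Lee and Sidford~\cite{LS19} to SDPs and evaluated its derivatives by thin sketches. They then solved dense instances with $m=\Theta(n)$ in time $n^{13/4+o(1)}$~\cite{SZ26b}. Neither result improves the bound for~\eqref{eq:rep}, and any method that multiplies a dense $n\times n$ matrix by a vector in each of $\sqrt n$ iterations spends $n^{5/2}$ operations. For linear programming (LP), the exponent $5/2$ of Vaidya~\cite{Vai89} stood until Cohen, Lee and Song~\cite{CLS21}, who exploited that few coordinates change substantially in one iteration. In an SDP the changing directions are dense eigenvectors, and they are not known in advance. This raises the following question.
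\begin{quote}
\emph{Can the Max-Cut SDP be solved to high accuracy in less time than $\sqrt n$ dense matrix--vector products?}
\end{quote}
We show that it can.

\subsection{Our results}

\paragraph{Main result I:} We construct a barrier whose gradient matrix controls the leverage of the constraints on both sides. Write $\Omega:=\{y:S(y)\succ0\}$.

\begin{theorem}[Balanced barrier; informal version of Theorem~\ref{thm:barrier}]
Suppose that $m\leq n$, the $A_i$ are linearly independent, and $\Omega\neq\varnothing$. There is a convex barrier on $\Omega$ with the following property. At each point, in coordinates in which the slack is within a factor two of $I$, its gradient is $-\cA(M)$ for a matrix $M\succeq I$ of trace $O(n)$. Every basis $V_1,\ldots,V_m$ of the constraint space with $\tr[MV_iV_j]=\delta_{ij}$ satisfies
\begin{equation}\label{eq:intro-balance}
 \sum_iV_i^2\preceq O(\log^2n)\,I,\qquad \sum_iV_iMV_i\preceq O(\log^2n)\,M.
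\end{equation}
\end{theorem}

\paragraph{Main result II:} Our algorithm receives a point $y_0$ and a number $\kappa\geq2$ such that
\begin{equation}\label{eq:bounded}
 \{y:\|y-y_0\|_2<1/\kappa\}\subseteq\Omega\subseteq\{y:\|y-y_0\|_2\leq\kappa\},\qquad\|b\|_2\leq\kappa.
\end{equation}

\begin{theorem}[SDP algorithm; informal version of Theorem~\ref{thm:main}]
There is an absolute constant $\delta>0$ such that, under~\eqref{eq:rep} and~\eqref{eq:bounded}, a randomized algorithm finds feasible solutions of~\eqref{eq:primal} and~\eqref{eq:dual} with duality gap at most $\epsilon$ in $O(n^{5/2-\delta}\log(\kappa/\epsilon))$ real arithmetic operations.
\end{theorem}

For Max-Cut, one extra inequality gives~\eqref{eq:bounded} with $\kappa=O(n)$ (Corollary~\ref{cor:maxcut}). The constant $\delta$ is effective but very small, and we do not optimize it. Whether $n^{\omega+o(1)}$ operations suffice remains open. We count exact real operations and do not bound bit complexity.

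\subsection{Comparison of running times}

Table~\ref{tab:times} compares high-accuracy solvers for $m=\Theta(n)$. All rows apply to Max-Cut.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Reference & Constraints & Total cost\\
\midrule
\cite{JKLPS20,SZ26a} & dense & $n^{3.5}$\\
\cite{SZ26b} & dense & $n^{3.25}$\\
\cite{SZ26b} & $m\leq n$, at most $n^2$ nonzero entries & $n^{313/108}\approx n^{2.9}$\\
\cite{NN94,HRVW96,BYZ00} & representation~\eqref{eq:rep} & $n^{\omega+1/2}=n^{2.75}$\\
\midrule
This work & representation~\eqref{eq:rep} & $n^{2.5-\delta}$\\
\bottomrule
\end{tabular}
\caption{Running times with $\omega=9/4$, omitting $n^{o(1)}$ and logarithmic factors.}
\label{tab:times}
\end{table}

\subsection{Technical overview for the balanced barrier}

Let $B_d$ be the normalized change of the slack in direction $d$. The local metric of a weighted barrier has the form $\|YB_dS^{-1/2}\|_F^2$, and both $Y$ and $S$ move along the central path. The first bound in~\eqref{eq:intro-balance} controls the effect of moving $Y$ in Frobenius norm, and the second controls the effect of moving $S$. Together they let us show that $K$ steps change only $\tO(K^2)$ eigenvalues of the metric noticeably.

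The matrix Lee--Sidford barrier~\cite{SZ26a} penalizes $P=\sum_iV_i^2$, which addresses the first bound. Its gradient contains a term $\sum_iV_iWV_i$, where $W$ is the multiplier of $P$, but this term does not feed back into $W$. We penalize the solution of $P=\sum_iV_i(I-\theta P)^{-1}V_i$ instead. This matrix Dyson equation is familiar from free probability; see~\cite{Leh99}. Its multiplier solves a linear fixed-point equation, which yields the second bound. Differentiating along exponential curves and updating the weight by a damped inverse are ideas from~\cite{SZ26a}. Frobenius control of a metric is the theme of strong self-concordance~\cite{LLV20}.

\subsection{Technical overview for the SDP solver}

Let $N$ be a small power of $n$ and $K=n^{1/4}\sqrt N$. The algorithm has three time scales.

An \emph{epoch} advances the central path by $K$ short steps. It evaluates the barrier $\tO(1)$ times, and each time it minimizes an explicit model with a frozen weight. This use of models is in the spirit of~\cite{CMTV17,AKPS19}. All evaluations together cost $n^{\omega+o(1)}\sqrt n/K=n^{5/2+o(1)}/\sqrt N$.

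A \emph{phase} advances the minimization of a model by $\sqrt N$ short steps. Within an epoch only about $K^2$ eigenvalues of the slack move far, as exploited in~\cite{SZ26b}, and by~\eqref{eq:intro-balance} the same holds for the metric. Thin matrix products therefore give accurate normalized coordinates at nearly quadratic cost.

Within a phase we run gradient descent on a nonlinear local problem, and each of its $\poly(N)$ \emph{iterations} takes subquadratic time. We never multiply a dense matrix by a dense vector there. Vectors are stored as combinations of the normalized $\mathsf a_l$ and are replaced by sparse unbiased samples when used, as in the LP solvers~\cite{CLS21,BLSS20}. The sampling noise has a large norm but a tiny variance in each direction. The nonlinear part of the gradient can be arranged so that every stored vector comes out of a map that shrinks such noise. Thus the noise does not accumulate.

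\subsection{Organization}

Part~\ref{part:barrier} states the geometric result in Section~\ref{sec:geo}, constructs the barrier in Section~\ref{sec:construction}, and proves its properties in Section~\ref{sec:properties}. Part~\ref{part:alg} states the algorithmic result in Section~\ref{sec:algresult}. Section~\ref{sec:components} describes the components, Section~\ref{sec:path} analyzes the phases, and Sections~\ref{sec:estimation} and~\ref{sec:local} implement the two data structures. Section~\ref{sec:together} combines them.

\part{The balanced barrier}\label{part:barrier}

\section{The main geometric result}\label{sec:geo}

Throughout, $n$ exceeds a large absolute constant, $\tO$ hides powers of $\log n$, and $\|\cdot\|$ is the Euclidean or operator norm. At a point $h$ with slack $S=S(h)\succ0$, let $A_d:=\sum_id_iA_i$ and $B_d:=S^{-1/2}A_dS^{-1/2}$. Define
\[
 \psi(z):=z-\log(1+z),\qquad q_s(z):=\frac{z^2}{s+z},\qquad D_f(h'\|h):=f(h')-f(h)-\nabla f(h)^\top(h'-h).
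\]

\begin{definition}[Regular function]\label{def:regular}
A differentiable function $f$ on $\{h:S(h)\succ0\}$ is \emph{$\lambda$-regular}, for $\lambda\geq1$, if each point $h$ has a \emph{weight} $X\succeq S^{-1}$ such that $M:=S^{1/2}XS^{1/2}$ satisfies
\begin{equation}\label{eq:regular}
 \tr[M\psi(B_d)]\leq D_f(h+d\|h)\leq\cQ_{1/\lambda}(d)
\end{equation}
for every feasible $h+d$. Here
\[
 \cQ_s(d):=\tr[Mq_s(B_d)]=\tr[XA_d(sS+A_d)^{-1}A_d],
\]
with the value $+\infty$ unless $sS+A_d\succ0$. The \emph{local norm} is $\|d\|_h:=\tr[MB_d^2]^{1/2}$.
\end{definition}

A regular function is convex and diverges at the boundary, by the lower bound in~\eqref{eq:regular}.

\begin{theorem}[Balanced barrier]\label{thm:barrier}
Let $m\leq n$, let the $A_i$ be linearly independent, and let $\Omega\neq\varnothing$. There are $\lambda=O(\log^2n)$ and a $\lambda$-regular function $F$ on $\Omega$ whose weight $X$ has the following properties at each point.
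\begin{itemize}
\item[(a)] $\nabla F=-\cA(X)$, $X\succeq8S^{-1}$, and $\langle X,S\rangle=\nu:=8n+2m$.
\item[(b)] There is a matrix $\Sigma$ with $S/2\preceq\Sigma\preceq S$ such that every basis $V_1,\ldots,V_m$ of the span of the $A_i$ with $\tr[XV_i\Sigma^{-1}V_j]=\delta_{ij}$ satisfies
\[
 \sum_iV_i\Sigma^{-1}V_i\preceq\lambda\Sigma,\qquad \sum_i\Sigma^{-1}V_iXV_i\Sigma^{-1}\preceq\lambda X.
\]
\item[(c)] Given~\eqref{eq:rep}, the matrices $X$ and $\Sigma$ can be computed deterministically to relative spectral error $\exp(-\log^4n)$ in $n^{\omega+o(1)}$ operations.
\end{itemize}
\end{theorem}

\section{Construction of the balanced barrier}\label{sec:construction}

\subsection{A penalty defined by a Dyson equation}

Let $\ell:=2\log n$ and $\theta:=1/(1000\ell)$. For a tuple $V=(V_1,\ldots,V_m)$ of complex $n\times n$ matrices, put $|V|:=\max\{\|\sum_iV_iV_i^*\|,\|\sum_iV_i^*V_i\|\}$. Let $\Phi(V)$ be the infimum of $\frac12(\tr e^{P_1}+\tr e^{P_2})$ over Hermitian $P_1,P_2\prec\theta^{-1}I$ with
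\begin{equation}\label{eq:certificate}
 P_1\succeq\sum_iV_i(I-\theta P_2)^{-1}V_i^*,\qquad P_2\succeq\sum_iV_i^*(I-\theta P_1)^{-1}V_i.
\end{equation}
Complex tuples are used only to prove convexity. For a real symmetric tuple, write $\cT(Y):=\sum_iV_iYV_i$.

\begin{lemma}[The penalty]\label{lem:penalty}
\begin{itemize}
\item[(a)] The functions $\Phi$ and $|\cdot|$ are convex. They are invariant under $V_i\mapsto O_1(\sum_jO_{ji}V_j)O_2$ for unitary $O,O_1,O_2$. The function $\Phi$ is finite and continuous on $\{|V|<10\ell\}$.
\item[(b)] Let $V$ be real symmetric. Then $\Phi(V)\geq\tr e^{\cT(I)}$. If $|V|<10\ell$, then
\begin{equation}\label{eq:dyson}
 P=\cT(\Sigma^{-1}),\qquad\Sigma=I-\theta P
\end{equation}
has a unique solution with $0\preceq P\preceq20\ell I$. It is smooth in $V$, and $\Phi(V)=\tr e^P$.
\end{itemize}
\end{lemma}
\begin{proof}
The map $(V_i,Y)\mapsto V_iY^{-1}V_i^*$ is jointly operator convex, so $\Phi$ is a partial infimum of a convex problem. Invariance follows by conjugating $P_1$ and $P_2$. If $|V|<10\ell$, then $P_1=P_2=20\ell I$ is feasible. This proves Part~(a).

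For Part~(b), every feasible pair satisfies $P_1,P_2\succeq\cT(I)$. If $|V|<10\ell$, the map $P\mapsto\cT((I-\theta P)^{-1})$ is monotone and preserves $\{0\preceq P\preceq20\ell I\}$. Its derivative there has norm at most $10\ell\theta/0.98^2<1/50$. Hence its iterates from zero converge geometrically to a unique fixed point, which is smooth by the implicit function theorem. By induction, both matrices of any feasible pair dominate every iterate. So $(P,P)$ is optimal.
\end{proof}

\subsection{The potential and the optimal weight}

For $S\succ0$ and $G=LL^\top\succ0$, let $V_j:=\sum_iL_{ij}S^{-1/2}A_iS^{-1/2}$, and write $\Phi(S,G):=\Phi(V)$. We define
\begin{equation}\label{eq:potential}
 F(S):=-8\log\det S+\min_{G\succ0}f_S(G),\qquad f_S(G):=\Phi(S,G)-\log\det G.
\end{equation}
The barrier is $y\mapsto F(S(y))$. A congruence and a change of coefficient basis move any given pair to $(S,G)=(I,I)$, and they change~\eqref{eq:potential} by additive constants. We then call the pair \emph{normalized}.

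At a normalized pair with $|V|<10\ell$, define $W$, $R$, $M$ and $H$ by
\begin{equation}\label{eq:multiplier}
\begin{gathered}
 W=e^P+\theta R,\qquad R=\Sigma^{-1}\cT(W)\Sigma^{-1},\\
 M:=8I+Pe^P+R,\qquad H_{ij}:=\tr[WV_i\Sigma^{-1}V_j].
\end{gathered}
\end{equation}
The equation for $W$ is a contraction with a positive linear part. So $W\succeq e^P$ and $\|W\|\leq2\|e^P\|$. Since $e^x\leq1+xe^x$ and $8+20\ell\leq1/\theta$,
\begin{equation}\label{eq:WM}
 \theta M\preceq W\preceq M.
\end{equation}

\begin{lemma}[Derivatives and stationarity]\label{lem:first}
\begin{itemize}
\item[(a)] At a normalized pair with $|V|<10\ell$, the derivative of $\Phi(e^{tT},e^{tU})-8t\tr T$ at $t=0$ is $\tr[HU]-\tr[MT]$, for all symmetric $T$ and $U$.
\item[(b)] Choose the coefficient basis so that the matrices $S^{-1/2}A_iS^{-1/2}$ are Frobenius orthonormal, and let $G_0:=n^{-3}I$. If $f_S(G)\leq f_S(G_0)$, then $f_S(G)\geq0$, $\Phi=O(n\log n)$ and $|V|\leq\ell$. The function $f_S$ has a unique minimizer, and $H=I$ when this minimizer is normalized.
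\end{itemize}
\end{lemma}
\begin{proof}
\emph{Part (a).} Let $V_j(t):=\sum_i(e^{tU/2})_{ij}V_i$. Before whitening, equation~\eqref{eq:dyson} reads
\begin{equation}\label{eq:curve}
 P(t)=\sum_iV_i(t)\Sigma(t)^{-1}V_i(t),\qquad\Sigma(t)=e^{tT}-\theta P(t),
\end{equation}
and $\Phi=\tr e^{Q(t)}$ for $Q(t):=e^{-tT/2}P(t)e^{-tT/2}$. Differentiating~\eqref{eq:curve} and pairing with $W$ gives $\tr[W\dot P]=\tr[HU]-\tr[R(T-\theta\dot P)]$. Hence $\tr[e^P\dot P]=\tr[HU]-\tr[RT]$. The claim follows from $\dot\Phi=\tr[e^P\dot P]-\tr[Pe^PT]$.

\emph{Part (b).} In this basis, $\log\det G\leq\tr G=\tr\cT(I)\leq\Phi/2$, so $f_S\geq\Phi/2$. Also $f_S(G_0)=O(n\log n)$. On the sublevel set we therefore have $e^{|V|}\leq\Phi=O(n\log n)$. There $\tr G$ is bounded above and $\det G$ is bounded below, so a minimizer exists. It is unique because $f_S$ is strictly convex as a function of $G^{1/2}$. Part~(a) gives $H=I$.
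\end{proof}

\section{Regularity and balance of the barrier}\label{sec:properties}

\subsection{The penalty along exponential curves}

We first prove convexity along exponential curves, and then bound the curvature by the gradient.

\begin{lemma}[Convexity]\label{lem:convex}
If the tuples of $(I,I)$ and $(e^T,e^U)$ satisfy $|V|\leq\ell$, then $t\mapsto\Phi(e^{tT},e^{tU})$ is convex on $[0,1]$.
\end{lemma}
\begin{proof}
The tuple $V_j(z):=\sum_i(e^{zU/2})_{ij}e^{-zT/2}V_ie^{-zT/2}$ is holomorphic in $z\in\mathbb C$. A continuous convex function of it is subharmonic. If the function has the invariance of Lemma~\ref{lem:penalty}(a), the result depends only on $\operatorname{Re}z$, so it is convex in $\operatorname{Re}z$. Applied to $|\cdot|$, this gives $|V(z)|\leq\ell$ on the strip $0\leq\operatorname{Re}z\leq1$. We may then apply it to $\Phi$.
\end{proof}

\begin{lemma}[Curvature]\label{lem:curvature}
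There is $\lambda_0=\Theta(\ell^2)$ such that, at a normalized pair with $|V|<10\ell$,
\[
 \Bigl|\frac{d^2}{dt^2}\Phi(e^{tT},e^{tU})\Big|_{t=0}\Bigr|\leq\lambda_0\rho^2,\qquad\rho^2:=\tr[MT^2]+\tr[HU^2].
\]
\end{lemma}
\begin{proof}
We bound $\dot P$, then $\ddot P$, and then pass to $Q$. Write $\|Y\|_W:=\|W^{1/2}Y\|_F$ and $D_i:=\dot V_i-V_i\Sigma^{-1}\dot\Sigma$. Since $\theta R\preceq W$ and $R\preceq M$,
\begin{equation}\label{eq:pieces}
 \sum_i\|\dot V_i\Sigma^{-1/2}\|_W^2=\tfrac14\tr[HU^2],\qquad
 \Bigl(\sum_i\|V_i\Sigma^{-1}\dot\Sigma\|_W^2\Bigr)^{1/2}=\|R^{1/2}\dot\Sigma\|_F\leq\rho+\sqrt\theta\|\dot P\|_W.
\end{equation}
The symmetry of $U$ gives $\dot P=\sum_i(D_i+\dot V_i)\Sigma^{-1}V_i$. The block column with entries $\Sigma^{-1/2}V_i$ has norm $\|P\|^{1/2}$. Therefore
\[
 \|\dot P\|_W\leq\|P\|^{1/2}\bigl(\rho+1.1(\rho+\sqrt\theta\|\dot P\|_W)\bigr).
\]
As $\theta\|P\|\leq1/50$, we get $\|\dot P\|_W=O(\sqrt\ell\rho)$. Then~\eqref{eq:pieces} gives $\sum_i\|D_i\|_W^2=O(\rho^2)$. Differentiating~\eqref{eq:curve} twice and pairing with $W$ yields
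\[
 \tr[e^P\ddot P]=2\sum_i\tr[WD_i\Sigma^{-1}D_i^\top]+\tfrac12\tr[HU^2]-\tr[RT^2]=O(\rho^2).
\]
Finally, $\ddot\Phi-\tr[e^P\ddot Q]=\int_0^1\tr[e^{xP}\dot Qe^{(1-x)P}\dot Q]\,dx$ lies in $[0,\tr[e^P\dot Q^2]]$, and
\[
 \dot Q=\dot P-\tfrac12(TP+PT),\qquad
 \ddot Q=\ddot P-T\dot P-\dot PT+\tfrac14(T^2P+2TPT+PT^2).
\]
The matrix $P$ commutes with $e^P$, and $e^P\preceq W\preceq M$. So Cauchy--Schwarz bounds each term by $O(\ell^2\rho^2)$.
\end{proof}

\begin{lemma}[Upper models]\label{lem:upper}
At a normalized pair with $|V|\leq\ell$, if $\|T\|,\|U\|\leq1/(2\lambda_0)$, then
\begin{align*}
 \Phi(e^T,I)-8\tr T&\leq\Phi(I,I)+\tr[M(-T+\lambda_0T^2)],\\
 \Phi(I,e^U)&\leq\Phi(I,I)+\tr[H(U+\lambda_0U^2)].
\end{align*}
\end{lemma}
\begin{proof}
Work in an eigenbasis of $T$ or $U$. Let $\varphi(v)$ be $\Phi(e^{-\diag v},I)+8\sum_jv_j$ or $\Phi(I,e^{\diag v})$, respectively. For $\|v\|_\infty\leq1/2$ the tuple satisfies $|V|<10\ell$. By Lemma~\ref{lem:first}(a), the partial derivatives $\varphi_j$ are diagonal entries of the current $M$ or $H$, so they are positive. Lemma~\ref{lem:curvature} says $|\nabla^2\varphi[v',v']|\leq\lambda_0\sum_j\varphi_j{v'_j}^2$ for all $v'$.

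Put $\chi(t):=\sum_j\varphi_j(tv)v_j^2$. Then $\chi'=\nabla^2\varphi[v,v^2]$, where $v^2$ is the entrywise square, and polarization gives $\chi'\leq\lambda_0\|v\|_\infty\chi$. Thus $\chi\leq2\chi(0)$ on $[0,1]$. Taylor's formula proves both bounds.
\end{proof}

\subsection{Proof of the main geometric result}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $\lambda:=\max\{8\lambda_0,1/\theta\}$, and normalize the slack and the minimizing $G$.

\emph{The lower bound.} Apply Lemma~\ref{lem:convex} with $e^U$ the minimizer for $e^T$. Since $H=I$, Lemma~\ref{lem:first}(a) gives $F(e^T)\geq F(I)-\tr[MT]$. Equivalently,
\[
 F(I+B)-F(I)+\tr[MB]\geq\tr[M\psi(B)].
\]
This holds at every base point, so $F$ is nonincreasing in the semidefinite order.

\emph{The upper bound.} Let $B\succ-I/\lambda$. Replace each eigenvalue $z$ of $B$ by $z':=\min\{z,1/(4\lambda_0)\}$, which can only increase $F(I+B)$. With $v:=-\log(1+z')$ we have $|v|\leq1/(2\lambda_0)$ and
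\[
 v+\lambda_0v^2\leq-z'+2\lambda_0z'^2\leq-z+q_{1/\lambda}(z).
\]
For $z=z'$, the last step uses $z+1/\lambda\leq1/(2\lambda_0)$. Otherwise the middle expression is $-1/(8\lambda_0)$ and the right side exceeds $-1/\lambda$. Lemma~\ref{lem:upper} now gives
\[
 F(I+B)-F(I)+\tr[MB]\leq\tr[Mq_{1/\lambda}(B)].
\]
The two bounds show that $F$ is differentiable with gradient $-M$, and that the barrier is $\lambda$-regular with $X=M$ in these coordinates.

\emph{Parts (a) and (b).} We have $M\succeq8I$ and $\tr[Pe^P+R]=\tr[WP]+\tr[R\Sigma]=2\tr H=2m$. By~\eqref{eq:WM}, the Gram matrix $(\tr[MV_i\Sigma^{-1}V_j])$ dominates $H=I$. Hence the map $\cT'$ of a basis as in Part~(b) satisfies $\cT'(Y)\preceq\cT(Y)$ for $Y\succeq0$. It follows that
\[
 \cT'(\Sigma^{-1})\preceq P\preceq\lambda\Sigma,\qquad\Sigma^{-1}\cT'(M)\Sigma^{-1}\preceq R/\theta\preceq\lambda M.
\]

\emph{Part (c).} Use the basis of Lemma~\ref{lem:first}(b) with $S=I$, and let $\bar H_{ij}:=\tr[WA_i\Sigma^{-1}A_j]$. Starting at $G_0$, apply the update of~\cite[Section~11.1]{SZ26a},
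\[
 G^+:=(1-\eta)G+2\eta(G^{-1}+\bar H)^{-1},\qquad\eta:=1/(16\lambda_0).
\]
After normalization, $G^+=I-\eta(H-I)(H+I)^{-1}$. Let $x_j$ be the eigenvalues of $H$. For $|t|\leq1/2$, the number $-\log(1-t)$ lies between $t/2$ and $2t$. So Lemma~\ref{lem:upper} gives
\[
 f_S(G)-f_S(G^+)\geq\frac\eta4\sum_j\frac{(x_j-1)^2}{x_j+1}.
\]
The iterates thus stay in the sublevel set, where $I\preceq\bar H\preceq n^2I$. The update therefore preserves $G\succeq n^{-3}I$, and $x_j\geq n^{-3}$.

In normalized coordinates, convexity of $\Phi$ gives $f_S(L^2)\geq f_S(I)+2\tr[H(L-I)]-2\log\det L$ for $L\succ0$. Minimizing over $L$ yields
\[
 f_S(G)-\min f_S\leq2\sum_j(x_j-1-\log x_j)\leq O(\log n)\sum_j\frac{(x_j-1)^2}{x_j+1}.
\]
Hence the gap contracts by a factor $1-\Omega(\log^{-3}n)$ per update. On the sublevel set, $f_S$ is $n^{-O(1)}$-strongly convex in $G^{1/2}$, and $M,\Sigma,\bar H$ are $n^{O(1)}$-Lipschitz. So $\tO(1)$ updates suffice, with $P$, $e^P$ and $W$ computed by $\tO(1)$ terms of their convergent iterations and series. Each term costs $n^{\omega+o(1)}$ by the identities
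\begin{equation}\label{eq:hadamard}
\begin{aligned}
 \sum_{i,j}G_{ij}A_iYA_j&=\mathsf A\bigl[(\mathsf TG\mathsf T^\top)\circ(\mathsf A^\top Y\mathsf A)\bigr]\mathsf A^\top,\\
 (\tr[Y'A_iYA_j])_{ij}&=\mathsf T^\top\bigl[(\mathsf A^\top Y'\mathsf A)\circ(\mathsf A^\top Y\mathsf A)\bigr]\mathsf T,
\end{aligned}
\end{equation}
where $Y,Y'$ are symmetric and $\circ$ is the entrywise product.
\end{proof}

\part{The randomized algorithm}\label{part:alg}

\section{The main algorithmic result}\label{sec:algresult}

\begin{theorem}[Randomized SDP solver]\label{thm:main}
There is an absolute constant $\delta>0$ with the following property. Given~\eqref{eq:rep}, $C$, $b$, a pair $(y_0,\kappa)$ satisfying~\eqref{eq:bounded}, and $0<\epsilon\leq1$, a randomized algorithm uses $O(n^{5/2-\delta}\log(\kappa/\epsilon))$ operations. With probability at least $1-n^{-10}\log(\kappa/\epsilon)$, it returns $y$ and an explicit $X$ such that
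\[
 S(y)\succ0,\qquad X\succ0,\qquad\cA(X)=b,\qquad b^\top y-\langle C,X\rangle\leq\epsilon.
\]
\end{theorem}

Boundedness of $\Omega$ forces the $A_i$ to be linearly independent. So $m\leq n$ by~\eqref{eq:rep}, and Theorem~\ref{thm:barrier} applies.

\paragraph{Arithmetic model.} Real arithmetic, comparisons, square roots and scalar random samples have unit cost. ``With high probability'' means with probability $1-n^{-c}$ for a large constant $c$. A routine that exceeds its time bound is aborted.

We compute the barrier weights, and the solutions of linear systems in Section~\ref{sec:estimation}, to error $\exp(-\log^4n)$, and we treat them as exact. In the normalized coordinates in which they are used, all matrices and inverses have norm $n^{O(1)}$. Such an error is amplified by at most $n^{O(\log^2n)}$ before the quantity is recomputed, whereas every tolerance below is at least $n^{-O(1)}$.

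\begin{fact}[{\cite{Ope26}; \cite[Corollary~1.2]{Uzn26}}]\label{fact:mm}
For $k\geq1/2$, a real matrix product whose dimensions are $n,n,n^k$, in any order, costs $n^{1+k+1/(4k)+o(1)}$. In particular $\omega\leq9/4$, and for $k=1/2+x$ the cost is at most $n^{2+2x^2+o(1)}$.
\end{fact}

\paragraph{Parameters.} For a small absolute constant $\alpha>0$, chosen last, let
\[
 N:=n^{2\alpha},\qquad K:=n^{1/4+\alpha},\qquad p:=\lceil4\log n\rceil.
\]

\section{The algorithm and its data structures}\label{sec:components}

\subsection{Descent by nonlinear models}

Epochs and phases both minimize a regular function $f$ by the same procedure. Let $h^*$ be the minimizer, $\gap(h):=f(h)-f(h^*)$ and $g:=\nabla f(h)$. Write $\|g\|_*$ for the dual local norm. We use three scalar inequalities:
\begin{gather}
 \psi(z)\geq\frac{z^2}{2\max\{1,1+z\}},\label{eq:s1}\\
 q_s(z)\leq\psi(z)\quad\text{if }s\geq3\text{ and }0<1+z\leq e^{s/2},\label{eq:s2}\\
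 \psi(z)\leq q_1(z)\leq z+\frac{(1+z)^{-p}-1}p\leq q_{1/p}(z).\label{eq:s3}
\end{gather}
Inequality~\eqref{eq:s1} follows by differentiation. Inequality~\eqref{eq:s2} says $\log(1+z)\leq sz/(s+z)$. For $z\leq0$ it follows from $\log(1+z)\leq2z/(2+z)$, and for $0\leq z\leq s$ from $\log(1+z)\leq z/\sqrt{1+z}$. For $z\geq s$ the right side is at least $s/2$. Inequality~\eqref{eq:s3} follows from the monotonicity of $(x^{-k}-1)/k$ in $k$ and Bernoulli's inequality.

\begin{lemma}[Local estimates]\label{lem:local-estimates}
Let $f$ be $\lambda$-regular.
\begin{itemize}
\item[(a)] If $D_f(h'\|h)\leq\Delta$, then $S(h')\preceq(3+2\Delta)S(h)$. If $\gap(h)\leq1/100$, then $S(h^*)\preceq2S(h)$ and $\|h-h^*\|_{h^*}\leq1$.
\item[(b)] A steepest descent step of local length $\min\{\|g\|_*,1\}/(4\lambda)$ decreases $f$ by at least $\min\{\|g\|_*,\|g\|_*^2\}/(8\lambda)$.
\item[(c)] If $S(h^*)\preceq\Lambda S(h)$ with $\Lambda\geq1$, then $\|h^*-h\|_h\leq2\Lambda\|g\|_*$ and $\gap(h)\leq2\Lambda\|g\|_*^2$.
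\end{itemize}
\end{lemma}
\begin{proof}
Part~(a) follows from~\eqref{eq:regular}, \eqref{eq:s1} and $M\succeq I$, since $\gap(h)=D_f(h\|h^*)$. For Part~(b), $\|B_d\|\leq\|d\|_h\leq1/(2\lambda)$ implies $\cQ_{1/\lambda}(d)\leq2\lambda\|d\|_h^2$. For Part~(c), the vector $d=h^*-h$ satisfies $\|d\|_h^2/(2\Lambda)+\gap(h)\leq-g^\top d\leq\|g\|_*\|d\|_h$.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Let $f$ be $\lambda$-regular, let $1\leq\lambda,s=\tO(1)$, and let $N\leq\Lambda\leq n$. Suppose that $\gap(h_0)\leq\Lambda$ and $S(h^*)\preceq\Lambda S(h_0)$. Call $h$ \emph{admissible} if $\gap(h)\leq\Lambda$ and $S(h)\succeq\Lambda^{-3}S(h_0)$. Put $k:=10s\log\Lambda$ and $d^\circ:=(h^*-h)/k$.
\begin{itemize}
\item[(a)] At an admissible point, $\|g\|_*\leq\Lambda^2$, $\|d^\circ\|_h\leq\Lambda^7$, and $g^\top d^\circ+\cQ_{1/s}(d^\circ)\leq-\gap(h)/k$.
\item[(b)] At an admissible point, $g^\top d+\cQ_s(d)\geq-s\lambda\Lambda$ for every $d$.
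\item[(c)] Suppose that at each admissible point we can find a \emph{model step}, meaning a vector $d$ with
\begin{equation}\label{eq:step}
 g^\top d+\cQ_s(d)\leq g^\top d^\circ+\cQ_{1/s}(d^\circ)+\tO(1/N).
\end{equation}
Starting at $h_0$, repeat $h\gets(1-\Lambda^{-3})(h+d/(s\lambda))+\Lambda^{-3}h_0$. Then all iterates are admissible, and the gap is $\tO(1/N)$ after $\tO(1)$ updates.
\end{itemize}
\end{lemma}
\begin{proof}
We use $\cQ_s(\eta d)=\eta\cQ_{s/\eta}(d)$. At an admissible point, $S(h^*)\preceq\Lambda^4S(h)$. The norm bounds in Part~(a) follow from Lemma~\ref{lem:local-estimates}(b) and~(c). By~\eqref{eq:s2} and~\eqref{eq:regular},
\[
 k\,\cQ_{1/s}(d^\circ)=\cQ_{k/s}(h^*-h)\leq D_f(h^*\|h)=-\gap(h)-k\,g^\top d^\circ.
\]
For $\eta:=1/(s\lambda)$, the upper bound in~\eqref{eq:regular} gives $f(h+\eta d)\leq f(h)+\eta(g^\top d+\cQ_s(d))$. This proves Part~(b). By convexity, the new gap in Part~(c) is at most
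\[
 (1-\Lambda^{-3})\bigl[(1-\eta/k)\gap(h)+\tO(\eta/N)\bigr]+\Lambda^{-2}.
\]
This is at most $\Lambda$, and the recurrence reaches $\tO(1/N)$ in $\tO(1)$ steps. The term $\Lambda^{-3}h_0$ preserves the lower bound on the slack.
\end{proof}

\subsection{The model with a frozen weight}\label{sec:model}

An \emph{anchor} is a point at which we have computed $X$ and $\Sigma$ of Theorem~\ref{thm:barrier}. In $n^{\omega+o(1)}$ time we pass to coordinates in which $\Sigma=I$. Call the weight $M$ and the constraint matrices $B_i$ in these coordinates, and choose the coefficient basis so that $\tr[MB_iB_j]=\delta_{ij}$. Then
\begin{equation}\label{eq:anchor}
 M\succeq4I,\qquad\tr M\leq10n,\qquad\sum_iB_i^2\preceq\lambda I,\qquad\sum_iB_iMB_i\preceq\lambda M.
\end{equation}
Until the end of Section~\ref{sec:estimation} we use these coordinates. We write $B_h:=\sum_ih_iB_i$, $S=S(h):=I+B_h$, and $W:=M-2I=\Gamma_0^\top\Gamma_0$ with a Cholesky factor $\Gamma_0$. For a vector $g$, the \emph{model} is $\fm(h):=g^\top h+\Psi(h)$, where
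\[
 \Psi(h):=\tr[MB_h]+\tr[W(S^{-1}-I)]-\log\det S+\frac1p\tr[S^{-p}-I].
\]
By~\eqref{eq:s3},
\begin{equation}\label{eq:sandwich}
 \tr[M\psi(B_h)]\leq\Psi(h)\leq\tr[Mq_{1/p}(B_h)].
\end{equation}
We minimize $\fm$ by a method of centers~\cite{Ren88}. Given $N\leq\mu=\tO(K^2)$, we follow the minimizers of
\[
 f_\sigma(h):=\fm(h)-\mu\log\beta,\qquad\beta:=\sigma+g^\top h,
\]
as $\sigma$ increases from $\mu$. The slack of $f_\sigma$ is $\mathbf S:=\diag(S,\beta)$. Let $(\mathsf A,\mathsf T)$ now denote its rank-one representation, which has one additional term.

\begin{lemma}[Regularity of the model]\label{lem:model-regular}
The function $\Psi$ is $p$-regular with weight $X:=S^{-1}WS^{-1}+S^{-1}+S^{-p-1}$. The function $f_\sigma$ is $p$-regular with weight $\mathbf X:=\diag(X,\mu/\beta)$.
\end{lemma}
\begin{proof}
Write the new slack as $S'=S^{1/2}(I+B)S^{1/2}$. For the inverse and logarithmic terms, \eqref{eq:regular} follows from~\eqref{eq:s3}. For the power term, the Araki--Lieb--Thirring inequality~\cite{Ara90} and the Lie product formula give
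\[
 \tr\exp\bigl(-p\log S-p\log(I+B)\bigr)\leq\tr[S'^{-p}]\leq\tr[S^{-p}(I+B)^{-p}].
\]
By convexity of $\tr\exp$, the left side is at least $\tr S^{-p}-p\tr[S^{-p}\log(I+B)]$. Apply~\eqref{eq:s3} to the right side.
\end{proof}

\subsection{Guarantees of the data structures}

The estimator converts a point of the model into a local instance, and the local solver minimizes that instance.

\begin{definition}[Local instance]\label{def:instance}
A \emph{local instance} consists of a vector $\hat g\in\R^m$ and explicit matrices $\mathsf B=[\mathsf b_l]$, $\mathsf Z=[\mathsf z_l]$ and $\mathsf U$ with $O(n)$ rows and columns. Put
\[
 \hat B_d:=\sum_l(\mathsf Ud)_l\,\mathsf b_l\mathsf b_l^\top,\qquad Z_d:=\sum_l(\mathsf Ud)_l\,\mathsf z_l\mathsf b_l^\top,\qquad Z_i:=Z_{e_i}.
\]
The instance is \emph{$\tau$-normalized} if the following conditions hold.
\begin{itemize}
\item[(N1)] $\mathsf B=\mathsf C\mathsf Z$ for some matrix $\mathsf C$ with $\|\mathsf C\|\leq2$.
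\item[(N2)] $\bigl|\|Z_d\|_F^2-\|d\|^2\bigr|\leq\tau\|d\|^2$ for every $d$.
\item[(N3)] $\sum_iZ_i^\top Z_i\preceq n^{4/5}I$.
\end{itemize}
\end{definition}

Call $(h,\sigma)$ a \emph{valid query} if $\|g\|\leq n^2$, $\beta\geq1/n$, and
\begin{equation}\label{eq:valid}
 I/2\preceq S\preceq n^{14}I,\qquad\|\Gamma_0(S^{-1}-I)\|_F+\|S^{-p/2}-I\|_F=\tO(K).
\end{equation}

\begin{theorem}[Gradient/Hessian estimation]\label{thm:estimator}
Let $\alpha\leq1/100$ and $0<\tau\leq1/100$, and suppose $K^2/\tau^2\leq n^{1/2+x}$ with $x\leq1/10$. After $n^{\omega+o(1)}$ operations at the anchor, each valid query is answered in $n^{2+2x^2+o(1)}$ operations. With high probability, the answer consists of invertible matrices $J,\Gamma,\Theta$ and a $\tau$-normalized instance $(\hat g,\mathsf B,\mathsf Z,\mathsf U)=(\hat g,J\mathsf A,\Gamma\mathsf A,\mathsf T\Theta)$ such that
\begin{itemize}
\item[(a)] $J^\top J$ and $\Gamma^\top\Gamma$ approximate $\mathbf S^{-1}$ and $\mathbf X$ spectrally within factors $1\pm\tau$, and
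\item[(b)] $\|\hat g-\Theta^\top\nabla f_\sigma(h)\|\leq\tau$.
\end{itemize}
\end{theorem}

\begin{theorem}[Local solver]\label{thm:local}
There are absolute constants $c_0>0$ and $C_0\geq5$ with the following property. Let $\log n\leq L\leq n^{c_0}$, and consider an $L^{-C_0}$-normalized instance with $\|\hat g\|\leq L$. On $\{d:I+\hat B_d\succ0\}$, let
\[
 \phi(d):=\hat g^\top d+\tr[Z_d(I+\hat B_d)^{-1}Z_d^\top]+\|d\|^2/L.
\]
With high probability, $n^{2+o(1)}$ operations give an explicit $d$ with $\phi(d)\leq\min\phi+1/L$.
\end{theorem}

\section{Correctness of path following}\label{sec:path}

We now minimize the model using only the two guarantees above.

\begin{theorem}[Model solver]\label{thm:model}
There is an absolute constant $C_1$ such that the following holds for all sufficiently small $\alpha$. Suppose that $\|g\|\leq n^2$ and $N\leq\mu=\tO(K^2)$, and that $\fm(h)\geq-\mu$ whenever $S(h)\preceq n^{14}I$. With high probability, one can find $h$ with $S(h)\preceq n^{14}I$ such that
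\[
 \fm(h)\leq\fm(h^\circ)+\tO(1/N)\qquad\text{whenever }\fm(h^\circ)\leq0\text{ and }|g^\top h^\circ|\leq n^9.
\]
The cost is $n^{\omega+o(1)}+n^{9/4+C_1\alpha^2+o(1)}$.
\end{theorem}
\begin{proof}
Start at $(h,\sigma)=(0,\mu)$, where $h$ minimizes $f_\sigma$. A phase replaces $\sigma$ by $\sigma':=(1+\sqrt{N/\mu})\sigma$ and applies Lemma~\ref{lem:descent} to $f_{\sigma'}$. We stop when $\sigma\geq n^{12}$. There are $\tO(K/\sqrt N)=\tO(n^{1/4})$ phases.

\emph{The exact path.} The minimizer $h_\sigma$ exists, because $\Psi$ is coercive and $g^\top h-\mu\log\beta$ is bounded below. Let $\beta_\sigma$ be its scalar slack. Then $\nabla\Psi(h_\sigma)=-(1-\mu/\beta_\sigma)g$, and so
\[
 0\leq\Psi(h_\sigma)\leq\nabla\Psi(h_\sigma)^\top h_\sigma=(1-\mu/\beta_\sigma)(\sigma-\beta_\sigma).
\]
Since $\sigma\geq\mu$, this forces $\beta_\sigma\leq\sigma$ and $\Psi(h_\sigma)\leq\sigma$. Thus $S(h_\sigma)\preceq O(n^{12})I$, and the hypothesis gives
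\[
 \mu\geq-\fm(h_\sigma)=\mu\,\frac{\sigma-\beta_\sigma}{\beta_\sigma}+D_\Psi(0\|h_\sigma).
\]
Both terms on the right are nonnegative. Hence
\begin{equation}\label{eq:path}
 \sigma/2\leq\beta_\sigma\leq\sigma,\qquad D_\Psi(0\|h_\sigma)\leq\mu.
\end{equation}

\emph{One phase.} Put $e:=\sigma'-\sigma$ and $e':=\beta_{\sigma'}-\beta_\sigma$, so that $g^\top(h_\sigma-h_{\sigma'})=e-e'$. The optimality conditions give
\[
 D_\Psi(h_{\sigma'}\|h_\sigma)+D_\Psi(h_\sigma\|h_{\sigma'})=\frac{\mu e'(e-e')}{\beta_\sigma\beta_{\sigma'}}\leq N,
\]
and nonnegativity gives $0\leq e'\leq e$. By convexity,
\[
 f_{\sigma'}(h_\sigma)-f_{\sigma'}(h_{\sigma'})\leq\nabla f_{\sigma'}(h_\sigma)^\top(h_\sigma-h_{\sigma'})\leq\mu e^2/\beta_\sigma^2\leq4N.
\]
The current point $h_0$ has gap at most $1/100$ for $f_\sigma$. By Lemma~\ref{lem:local-estimates}(a), its scalar slack is $(1\pm\mu^{-1/2})\beta_\sigma$. So the values of $f_{\sigma'}-f_\sigma=-\mu\log(1+e/\beta)$ at $h_0$ and $h_\sigma$ differ by $O(\sqrt N)$. The same lemma gives $S(h_{\sigma'})\preceq O(N)S(h_0)$, and the scalar slacks are comparable by~\eqref{eq:path}. Therefore Lemma~\ref{lem:descent} applies with $\Lambda=O(N)$ and $s=2$.

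\emph{Validity of the queries.} Let $h$ be admissible for $f_{\sigma'}$. Then $D_\Psi(h\|h_{\sigma'})\leq\Lambda$, so $S(h)\preceq n^{14}I$. Also $\beta\geq1/n$ for small $\alpha$. For any two points with slacks $S$ and $S'$,
\begin{equation}\label{eq:hellinger}
 D_\Psi(h\|h')\geq\|\Gamma_0(S^{-1}-S'^{-1})S^{1/2}\|_F^2+\frac1p\|S^{-p/2}-S'^{-p/2}\|_F^2.
\end{equation}
The first term is exactly the divergence of $\tr[WS^{-1}]$. For the second, expansion in the two eigenbases reduces the claim to scalars $t,t'>0$. With $r:=(t/t')^{-p}$, the divergence of $t^{-p}/p$ is at least $t'^{-p}(r-1-\log r)/p\geq t'^{-p}(\sqrt r-1)^2/p$.

Apply~\eqref{eq:hellinger} to $(0,h_{\sigma'})$ and to $(h,h_{\sigma'})$, and use~\eqref{eq:path}. The second terms give $\|S^{-p/2}-I\|_F=\tO(K)$, and hence $S\succeq I/2$ by the choice of $p$. The first terms then give the remaining bound in~\eqref{eq:valid}.

\emph{Model steps.} Let $L:=\Lambda^{16}$ and $\tau:=L^{-C_0}$. Apply Theorem~\ref{thm:estimator} and then Theorem~\ref{thm:local}. The trace term of $\phi(d)$ is
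\[
 \hat\cQ(d):=\tr\bigl[\Gamma^\top\Gamma\,\mathbf A\,((J^\top J)^{-1}+\mathbf A)^{-1}\mathbf A\bigr],
\]
where $\mathbf A$ is the change of $\mathbf S$ in direction $\Theta d$. Monotonicity of the inverse gives
\[
 (1-\tau)\cQ_2(\Theta d)\leq\hat\cQ(d)\leq(1+\tau)\cQ_{1/2}(\Theta d).
\]
Moreover, $\|d\|$ and $\|\Theta d\|_h$ agree within a factor two. The output has $\phi(d)\leq1$, so $\|d\|\leq2L^2$ and $\hat\cQ(d)\leq3L^3$. By Lemma~\ref{lem:descent}(a), $\|\Theta^{-1}d^\circ\|^2/L\leq4\Lambda^{-2}$ and $\cQ_{1/2}(d^\circ)\leq\Lambda^9$. Comparing $\phi(d)$ with $\phi(\Theta^{-1}d^\circ)$ shows that $\Theta d$ satisfies~\eqref{eq:step} for $f_{\sigma'}$, with error $O(\tau L^3+\Lambda^{-2})$. So every phase ends with gap $\tO(1/N)$.

\emph{The output.} At the last $\sigma$, compare $f_\sigma(h)$ with $f_\sigma(h^\circ)$ and use $g^\top h\leq\fm(h)$. With $\zeta:=\mu/(\sigma+g^\top h^\circ)\leq n^{-11}$,
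\[
 \fm(h)\leq\fm(h^\circ)+\tO(1/N)+\zeta\bigl(\fm(h)+n^9\bigr).
\]
Since $\fm(h^\circ)\leq0$, this is the claimed accuracy. Finally, $K^2/\tau^2=n^{1/2+O(\alpha)}$ with an absolute implied constant, so a phase costs $n^{2+O(\alpha^2)+o(1)}$.
\end{proof}

\section{Gradient/Hessian estimation}\label{sec:estimation}

This section proves Theorem~\ref{thm:estimator}. Let $w$ be $K^2/\tau^2$ times a sufficiently large power of $\log n$. A \emph{block product} multiplies an $O(n)\times O(n)$ matrix by $O(w)$ vectors. It costs $n^{2+2x^2+o(1)}$ by Fact~\ref{fact:mm}. Adding a matrix of rank $O(w)$ and orthonormalizing $O(w)$ vectors have the same cost, since $w^3\leq n^2$.

\subsection{Correcting a few outlying eigenvalues}

The next lemma is the randomized power method~\cite{HMT11} in the form that we need.

\begin{lemma}[Outliers]\label{lem:outliers}
Let $n^{-O(1)}\leq t\leq1$. Each statement below holds with high probability and uses $O(\log n)$ block products.
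\begin{itemize}
\item[(a)] Suppose that $\|Y\|\leq n^{O(1)}$ and that at most $w$ singular values of $Y$ exceed $t$. One can find an orthogonal projector $Q$ of rank at most $2w$ with $\|(I-Q)Y\|\leq3t$.
\item[(b)] Suppose that $t\leq1/10$, that $n^{-O(1)}I\preceq\Xi\preceq n^{O(1)}I$, and that at most $w$ eigenvalues of $\Xi$ lie outside $[1-t,1+t]$. One can find a matrix $E$ such that $E^\top E$ approximates $\Xi$ within factors $1\pm O(t)$, and both $E-I$ and $E^{-1}-I$ are given in factored form with rank at most $2w$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Q$ project onto the range of $(YY^\top)^jYG$, where $G$ is Gaussian with $2w$ columns and $j=O(\log n)$. In the singular bases of $Y$, the top $w$ rows of $G$ have a right inverse of norm at most one, and $\|G\|\leq n$. So every unit vector in the left singular space for values at least $2t$ is within $n4^{-j}$ of the range of $Q$. This proves Part~(a).

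For Part~(b), take $Y=\Xi-I$ and $\tilde\Xi:=I+QYQ$. Up to an arbitrarily small inverse polynomial error, $\tilde\Xi$ equals $\Xi$ on that singular space and preserves its complement. On the complement, both matrices are within $2t$ of $I$. A Cholesky factor of $\tilde\Xi$ on the range of $Q$ gives $E$.
\end{proof}

\subsection{The local metric}

Fix a valid query and define
\[
 Y:=\begin{pmatrix}\Gamma_0S^{-1}\\S^{-1/2}\\S^{-(p+1)/2}\end{pmatrix},\qquad
 Y_0:=\begin{pmatrix}\Gamma_0\\I\\I\end{pmatrix},\qquad H_{ij}:=\tr[XB_iS^{-1}B_j].
\]
Then $X=Y^\top Y$ and $M=Y_0^\top Y_0$. Functional calculus, \eqref{eq:valid} and $M\preceq2W$ give
\begin{equation}\label{eq:Y}
 \|Y-Y_0\|_F+\|M^{1/2}(S^{-1/2}-I)\|_F+\|M^{1/2}(S^{-1}-I)\|_F=\tO(K).
\end{equation}
The following lemma is where both balance conditions are needed.

\begin{lemma}[Stability of the metric]\label{lem:metric}
The eigenvalues $x_j$ of $H$ satisfy $\sum_j(\sqrt{x_j}-1)^2=\tO(K^2)$. Let $V_i:=B_{H^{-1/2}e_i}$. For every matrix $D$,
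\begin{align}
 \sum_i\|S^{-1/2}V_iS^{-1/2}D\|_F^2&=\tO\bigl(\|D\|_F^2+K^2\|D\|^2\bigr),\label{eq:lev1}\\
 \sum_i\|\Gamma_0S^{-1}V_iS^{-1/2}D\|_F^2&=\tO\bigl(\|M^{1/2}D\|_F^2+K^2\|D\|^2\bigr).\label{eq:lev2}
\end{align}
\end{lemma}
\begin{proof}
The map $\mathcal Y(d):=YB_dS^{-1/2}$ has Gram matrix $H$, and $\mathcal Y_0(d):=Y_0B_d$ is an isometry. Their difference is $(Y-Y_0)B_dS^{-1/2}+Y_0B_d(S^{-1/2}-I)$. By~\eqref{eq:anchor} and~\eqref{eq:Y}, its squared Hilbert--Schmidt norm is at most
\[
 4\lambda\|Y-Y_0\|_F^2+2\lambda\|M^{1/2}(S^{-1/2}-I)\|_F^2=\tO(K^2).
\]
Singular values are $1$-Lipschitz in this norm, which proves the first claim. That claim says that $\mathcal YH^{-1/2}$ is within $\tO(K)$ of $\mathcal Y$. Hence $\sum_i\|YV_iS^{-1/2}-Y_0B_i\|_F^2=\tO(K^2)$. Take the second and first blocks, multiply by $D$, and apply~\eqref{eq:anchor}.
\end{proof}

\subsection{Proof of the estimation guarantee}

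\begin{proof}[Proof of Theorem~\ref{thm:estimator}]
It suffices to obtain errors $O(\tau)$. The scalar block is handled exactly.

\emph{The three factors.} By~\eqref{eq:Y}, at most $w$ eigenvalues of $S$ lie outside $[1-\tau,1+\tau]$, and likewise for $X$ relative to $M$. The rank-one representation gives block products with $S$, so Lemma~\ref{lem:outliers}(b) gives $J$. Richardson iteration preconditioned by $J$ then applies $S^{-1}$, and hence $X$, with $\tO(1)$ block products. A second application of the lemma gives $\Gamma$ as a low-rank correction of a Cholesky factor of $M$.

The matrices $J\mathsf A$ and $\Gamma\mathsf A$ and their Gram matrices differ from matrices stored at the anchor in rank $O(w)$, so we form them explicitly. By~\eqref{eq:hadamard}, we obtain block products with the quadratic form $\|\Gamma\mathbf AJ^\top\|_F^2$ on coefficient space. This form approximates $H+\mu gg^\top/\beta^2$ within factors $1\pm O(\tau)$. Lemma~\ref{lem:metric} permits a third application of Lemma~\ref{lem:outliers}(b), which gives $\Theta$ and (N2). Condition (N1) holds with $\mathsf C=J\Gamma^{-1}$, because $\mathbf X\succeq\mathbf S^{-1}$.

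\emph{Condition (N3).} We use the row covariance bound of~\cite[Section~10.3]{SZ26a}. It states that if $M'\succeq0$ and symmetric $T_i$ satisfy $\tr[M'T_iT_j]=\delta_{ij}$ and $\sum_iT_i^2\preceq aI$, then $\sum_iT_iM'T_i\preceq\sqrt{a\tr M'}\,I$. Take $M'=S^{1/2}XS^{1/2}$ and $T_i=S^{-1/2}V_iS^{-1/2}$. Then $\tr M'=O(n)$ by~\eqref{eq:valid}, and $a=\tO(K^2)$ by~\eqref{eq:lev1}. Since $\Theta\Theta^\top\preceq2H^{-1}$, we get $\sum_iZ_i^\top Z_i\preceq\tO(K\sqrt n)I\preceq n^{4/5}I$ on the matrix block. The scalar block contributes at most two.

\emph{The gradient.} We must estimate $\cB(X):=(\langle B_i,X\rangle)_i$ to error $\tau$ in the norm of $H^{-1}$. Write $B:=B_h$, $U_1:=\Gamma_0S^{-1}$ and $E:=\Gamma_0-U_1$, and let $\sym$ denote the symmetric part. Expanding $U_1^\top U_1$ with $E=\Gamma_0B-EB$ gives
\[
 X=M-2\sym(WB)+\sym(U_1^\top D_1+U_2^\top D_2),
\]
where $D_1:=2EB$, $U_2:=I$ and $D_2:=E^\top E(I+2B)+S^{-1}+S^{-p-1}-2I$. The vector $\cB(M-2WB)$ is affine in $h$, and it costs $O(n^2)$ using a Gram matrix stored at the anchor.

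Call a matrix \emph{thin} if it is the sum of a matrix of rank $\tO(K^2)$ and a matrix of Frobenius norm $\tO(K)$. We may take the second summand to have operator norm at most one. Sums and products of a bounded number of thin matrices are therefore thin. By~\eqref{eq:Y}, the matrices $E$, $B$, $S^{-1}-I$ and $S^{-(p+1)/2}-I$ are thin. Hence so are $ES^2$ and $D_2S$. Three applications of Lemma~\ref{lem:outliers}(a) give a projector $Q$ of rank $O(w)$ such that $Q^\perp:=I-Q$ satisfies
\begin{equation}\label{eq:deflate}
 \|Q^\perp B\|,\ \|Q^\perp ES^2\|,\ \|Q^\perp D_2S\|\leq3,\qquad\|Q^\perp D_2S\|_F=\tO(K).
\end{equation}
The last bound follows from the preceding one and thinness.

As in Hutch++~\cite{MMMW21} and in~\cite{SZ26a}, we compute $\cB(U_j^\top QD_j)$ exactly and sample the remainder. That is, we average $\cB(U_j^\top Q^\perp\xi\xi^\top Q^\perp D_j)$ over $w$ standard Gaussian vectors $\xi$. This takes $\tO(1)$ block products. The mean squared error in the norm of $H^{-1}$ is at most
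\[
 \frac2w\sum_i\|Q^\perp U_jV_iD_j^\top Q^\perp\|_F^2.
\]
For $j=1$, apply~\eqref{eq:lev2} to $D=S^{1/2}D_1^\top Q^\perp=2(I-S^{-1})S^{-1/2}(Q^\perp ES^2)^\top$. By~\eqref{eq:Y} and~\eqref{eq:deflate}, $\|D\|=O(1)$ and $\|M^{1/2}D\|_F=\tO(K)$. For $j=2$, use $\|Q^\perp S^{1/2}\|\leq2$ and apply~\eqref{eq:lev1} to $D=S^{-1/2}(Q^\perp D_2S)^\top$. Both mean squared errors are $\tO(K^2/w)$. The errors are quadratic polynomials in Gaussian variables. By hypercontractivity, they exceed their root mean square by only a factor $O(\log n)$ with high probability. The choice of $w$ proves Part~(b).
\end{proof}

\section{The local solver}\label{sec:local}

This section proves Theorem~\ref{thm:local}. We write $B_d$ for $\hat B_d$, and put $\cZ(Y):=(\langle Z_i,Y\rangle)_i$ and $\cB(Y):=(\langle B_i,Y\rangle)_i$. By (N1)--(N3), $B_d=\mathsf CZ_d$, both maps have norm $O(1)$ on the Frobenius space, and $\sum_iB_i^2\preceq4n^{4/5}I$.

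Let $\gamma:=1/200$. Every $\poly(L)$ below is a fixed polynomial that does not depend on $c_0$ or $C_0$. We choose $c_0$ last, so that all of them are at most $n^{\gamma/10}$.

\subsection{Stored vectors and sparse samples}

A \emph{stored left vector} is $v=\mathsf Z\zeta$ and a \emph{stored right vector} is $u=\mathsf B\zeta$, where only $\zeta$ is kept. Thus $v\mapsto\mathsf Cv$ is free. A \emph{stored step} is a formal sum
\begin{equation}\label{eq:stored}
 d=a\hat g+\mathsf U^\top\zeta+\sum_j\cZ(v_ju_j^\top)
\end{equation}
with stored $v_j$ and $u_j$. We call these objects \emph{moderate} if the number of terms and the norms of the $v_j$, the $u_j$ and $d$ are at most $\poly(L)$. The formulas
\begin{equation}\label{eq:products}
\begin{aligned}
 Z_du&=\mathsf Z(\mathsf Ud\circ\mathsf B^\top u),& Z_d^\top v&=\mathsf B(\mathsf Ud\circ\mathsf Z^\top v),\\
 \cZ(vu^\top)&=\mathsf U^\top(\mathsf Z^\top v\circ\mathsf B^\top u),&\quad\cB(uu'^\top)&=\mathsf U^\top(\mathsf B^\top u\circ\mathsf B^\top u')
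\end{aligned}
\end{equation}
turn explicit inputs with $O(n^{1-\gamma})$ nonzero entries into stored outputs in $O(n^{2-\gamma})$ time. The next lemma converts in the other direction.

For a vector $v$ and a bound $\Upsilon$, define a random vector $\mathrm{Sp}_\Upsilon(v)$ as follows. Keep each coordinate with $v_j^2\geq\Upsilon n^{\gamma-1}$. Independently keep each other coordinate with probability $n^{-\gamma}$, and multiply it by $n^\gamma$ if it is kept. Then
\begin{equation}\label{eq:sp}
 \E\,\mathrm{Sp}_\Upsilon(v)=v,\qquad\operatorname{Cov}\mathrm{Sp}_\Upsilon(v)\preceq\Upsilon n^{2\gamma-1}I.
\end{equation}

\begin{lemma}[Sampling]\label{lem:sampling}
Let $\mathsf M$ be one of $\mathsf Z$, $\mathsf B$ and $[\hat g\ \ \mathsf U^\top]$. After $\tO(n^2)$ preprocessing, one can answer $n^{O(1)}$ adaptive queries $(\zeta,\Upsilon)$ with $\|\mathsf M\zeta\|^2\leq\Upsilon$ in $\tO(n^{2-\gamma})$ time each. With high probability, all answers coincide with exact samples $\mathrm{Sp}_\Upsilon(\mathsf M\zeta)$ and have $O(n^{1-\gamma})$ nonzero entries.
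\end{lemma}
\begin{proof}
Apply a CountSketch~\cite{CCF04} with $O(\log n)$ repetitions of width $O(n^{1-\gamma})$ to the columns of $\mathsf M$. For a fixed query, multiplying the result by $\zeta$ estimates every coordinate of $\mathsf M\zeta$ to within $t/4$ with high probability, where $t^2:=\Upsilon n^{\gamma-1}$. At most $16n^{1-\gamma}$ estimates have magnitude at least $t/2$. Evaluate these coordinates and the sampled coordinates exactly, in $O(n)$ time each, and apply the definition.

An ideal execution that uses the definition directly makes queries independent of the sketch. By a union bound, the sketch is accurate for all of them with high probability. On that event the two executions agree.
\end{proof}

Removing adaptivity by exact verification is standard for IPMs; see~\cite{BLSS20,SZ26b}.

\subsection{Products that remove the sampling noise}

A sample has error of norm $n^{O(\gamma)}$, so it cannot be stored in place of the vector it represents. The following two products have small error in Euclidean norm.

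\begin{lemma}[Accurate products]\label{lem:products}
Let $d,u,u',v,v'$ be moderate stored objects, and put $x:=u+Z_d^\top v$ and $x':=u'+Z_d^\top v'$. In $\tO(n^{2-\gamma})\poly(L)$ time, and with probability $1-O(n^{-\gamma})$, one can compute each of the following to Euclidean error $n^{-1/50}$:
\begin{itemize}
\item[(a)] the vector $Z_dx$, as a stored left vector;
\item[(b)] the vector $\cB(xx'^\top)$, in the form $\mathsf U^\top\zeta$;
\item[(c)] the vector $Z_dZ_d^\top\xi$, as a stored left vector, where $\xi$ is a standard Gaussian vector independent of $d$ and $\mathsf Z^\top\xi$ is given.
\end{itemize}
\end{lemma}
\begin{proof}
We build sparse unbiased samples of $d$ and $x$, with fresh randomness at each use. We compute moments for exact samples, and check the bounds $\Upsilon$ by Markov's inequality.

\emph{Sampling $d$.} Apply $\mathrm{Sp}_{n^\gamma}$ to each $v_j$ and $u_j$ in~\eqref{eq:stored}. The samples have covariance at most $\sigma_0I$, where $\sigma_0:=n^{3\gamma-1}$. By~\eqref{eq:products}, substituting them gives a vector $\bar d=a\hat g+\mathsf U^\top\zeta'$ with mean $d$. For a unit vector $e$,
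\[
 \operatorname{Var}(\tilde v_j^\top Z_e\tilde u_j)\leq\sigma_0\|Z_eu_j\|^2+\sigma_0\|Z_e^\top v_j\|^2+\sigma_0^2\|Z_e\|_F^2\leq\sigma_0\poly(L).
\]
So $\operatorname{Cov}\bar d\preceq n^{4\gamma-1}I$ and $\E\|\bar d\|^2=O(n^{4\gamma})$. Let $\tilde d:=\mathrm{Sp}_{n^{5\gamma}}(\bar d)$. It has mean $d$ and covariance at most $\sigma_1I$, where $\sigma_1=O(n^{7\gamma-1})$.

\emph{Sampling $x$.} Let $\tilde v:=\mathrm{Sp}_{n^\gamma}(v)$ and $\bar x:=u+Z_{\tilde d}^\top\tilde v$. For a unit vector $e$,
\[
 \operatorname{Var}(e^\top\bar x)\leq\sigma_0\|Z_de\|^2+\sigma_1\Bigl(\|\cZ(ve^\top)\|^2+\sigma_0\sum_i\|Z_ie\|^2\Bigr)\leq n^{8\gamma-1}.
\]
Thus $\E\|\bar x\|^2=O(n^{8\gamma})$. Let $\tilde x:=\mathrm{Sp}_{n^{9\gamma}}(\bar x)$. It has mean $x$ and covariance at most $\sigma_2I$, where $\sigma_2=O(n^{11\gamma-1})$, and $\E\|\tilde x\|^2=O(n^{11\gamma})$. Each of the bounds $n^{5\gamma}$ and $n^{9\gamma}$ is violated with probability $O(n^{-\gamma})$.

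\emph{Parts (a) and (b).} Take independent samples $\tilde d,\tilde x,\tilde x'$ and use~\eqref{eq:products}. By (N3),
\begin{align*}
 \E\|Z_{\tilde d}\tilde x-Z_dx\|^2&\leq\sigma_2\|Z_d\|_F^2+\sigma_1n^{4/5}\,\E\|\tilde x\|^2=O(n^{18\gamma-1/5}),\\
 \E\|\cB(\tilde x\tilde x'^\top)-\cB(xx'^\top)\|^2&\leq4\sigma_2n^{4/5}\bigl(\E\|\tilde x'\|^2+\|x\|^2\bigr)=O(n^{22\gamma-1/5}).
\end{align*}
Both are $O(n^{-0.09})$, and Markov's inequality gives the claims.

\emph{Part (c).} Put $x:=Z_d^\top\xi$ and $\bar x:=Z_{\tilde d}^\top\xi$. Averaging also over $\xi$,
\[
 \E[(\bar x-x)(\bar x-x)^\top]\preceq\sigma_1\sum_iZ_i^\top Z_i.
\]
The right side has trace $O(n^{7\gamma})$ and norm $O(n^{7\gamma-1/5})$. So the calculation for Part~(a) applies with $\sigma_2$ replaced by $O(n^{7\gamma-1/5})$ and with the same bound on $\E\|\tilde x\|^2$.
\end{proof}

\subsection{The gradient as an average of rank-one terms}

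We now express the gradient through these products. Terms $\cZ(vu^\top)$ are kept symbolically, because no accurate product is available for them.

\begin{lemma}[Gradient]\label{lem:gradient}
Let $d$ be a moderate stored step with $\phi(d)\leq1$, and let $\varepsilon=1/\poly(L)$. Suppose that $C_0$ is large enough, and that $\mathsf Z^\top\xi$ is given for $\poly(L)$ fresh Gaussian vectors. In $\tO(n^{2-\gamma})\poly(L)$ time, and with probability $1-\varepsilon$, one can compute $\tilde g=(2+2/L)d+d'$ with $\|\tilde g-\nabla\phi(d)\|\leq\varepsilon$. Here $d'$ is a moderate stored step whose size bounds depend only on $L$ and $\varepsilon$.
\end{lemma}
\begin{proof}
Write $Z:=Z_d$, $B:=B_d$ and $R:=(I+B)^{-1}$. From $\phi(d)\leq1$ we get $\|d\|\leq2L^2$ and $\tr[BRB]\leq4\tr[ZRZ^\top]\leq12L^3$. Hence
\begin{equation}\label{eq:sublevel}
 \|Z\|_F+\|B\|_F+\|R\|\leq\poly(L).
\end{equation}
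Differentiate $\phi$, and use $R=I-RB$ and $B=Z^\top\mathsf C^\top$. This gives
\[
 \nabla\phi(d)=\hat g+\frac2Ld+2\cZ(Z)-2\cZ(ZRZ^\top\mathsf C^\top)-\cB(RZ^\top ZR).
\]
By (N2), replacing $\cZ(Z)$ by $d$ causes error at most $L^{-C_0}\|d\|$.

\emph{Filtering.} Let $\Pi:=ZZ^\top$ and $\chi:=\Pi^2(\Pi^2+\vartheta I)^{-1}$. Then $\|Z^\top(I-\chi)\|\leq\vartheta^{1/4}$. So replacing $Z^\top$ by $Z^\top\chi$ in the last two terms causes error at most $\varepsilon/4$, for some $\vartheta=1/\poly(L)$. For a standard Gaussian vector $\xi$, define
\[
 v_1:=\Pi\xi,\qquad v_2:=(\Pi^2+\vartheta I)^{-1}v_1,\qquad x_j:=RZ^\top v_j\quad(j=1,2).
\]
Since $\E[v_1v_2^\top]=\chi$, the sum of the two filtered terms is minus the expectation of
\begin{equation}\label{eq:rankone}
 2\cZ\bigl((Zx_1)(\mathsf Cv_2)^\top\bigr)+\cB(x_1x_2^\top).
\end{equation}
This vector has second moment $\poly(L)$, because $\|\Pi\|_F\leq\poly(L)$. By Chebyshev's inequality, an average of $\poly(L)$ copies has error at most $\varepsilon/4$ with probability $1-\varepsilon/2$. With high probability, all vectors $v_j$ and $x_j$ have norm $\poly(L)$.

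\emph{Evaluation.} Lemma~\ref{lem:products}(c) gives $v_1$. Lemma~\ref{lem:products}(a) applies $\Pi$ to stored left vectors and $B=\mathsf CZ$ to stored right vectors. Compute $v_2$ by Richardson iteration. Write $x_j=Z^\top v_j+u_j$, where $(I+B)u_j=-\mathsf C\Pi v_j$, and compute the stored right vector $u_j$ by Richardson iteration.

Both systems are positive definite with spectrum in $[1/\poly(L),\poly(L)]$. Each solve is a contraction with $\poly(L)$ steps. Its iterates have norm $\poly(L)$, and the product errors add up to at most $n^{-1/50}\poly(L)$. Lemma~\ref{lem:products}(a) and~(b) finally give $Zx_1$ and $\cB(x_1x_2^\top)$. Thus~\eqref{eq:rankone} is obtained in the form~\eqref{eq:stored}, with error at most $\varepsilon/4$. The $\poly(L)$ products all succeed with probability $1-n^{-\gamma}\poly(L)$.
\end{proof}

\subsection{Proof of the local solver guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
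The function $\phi$ is $(2/L)$-strongly convex, since $(Z,B)\mapsto\tr[Z(I+B)^{-1}Z^\top]$ is jointly convex. Let $d^*$ be its minimizer. By~\eqref{eq:sublevel}, its gradient and Hessian are bounded by $\poly(L)$ on a $1/\poly(L)$-neighborhood of $\{\phi\leq1\}$.

Start at zero and take steps $d^+:=d-\eta\tilde g$, with $\tilde g$ from Lemma~\ref{lem:gradient} and a sufficiently small $\eta=1/\poly(L)$. Then
\[
 \phi(d^+)-\phi(d)\leq-\frac\eta2\|\nabla\phi(d)\|^2+\frac\eta2\varepsilon^2
 \leq-\frac{2\eta}L\bigl(\phi(d)-\phi(d^*)\bigr)+\frac\eta2\varepsilon^2.
\]
For small $\varepsilon=1/\poly(L)$, the iterates stay in $\{\phi\leq1\}$. After $O((L/\eta)\log(L/\varepsilon))$ steps, $\|d-d^*\|\leq L\varepsilon$. Each step multiplies the old representation by a number in $[0,1]$ and appends $\poly(L)$ terms, so the iterates are moderate. If $\varepsilon$ is small enough, all steps succeed with probability at least $9/10$.

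The iterations cost $\tO(n^{2-\gamma})\poly(L)=O(n^2)$ in total. Before them, we build the sketches of Lemma~\ref{lem:sampling} and compute all vectors $\mathsf Z^\top\xi$ in one matrix product. After them, we evaluate~\eqref{eq:stored} exactly by~\eqref{eq:products}, treating all terms together. These products have width $\poly(L)\leq\sqrt n$, so they cost $n^{2+o(1)}$ by Fact~\ref{fact:mm}.

Repeat the procedure $O(\log n)$ times, and return an output within $2L\varepsilon$ of a majority of the outputs. With high probability it lies within $3L\varepsilon$ of $d^*$. For small $\varepsilon=1/\poly(L)$, its value is then at most $\phi(d^*)+1/L$.
\end{proof}

\section{Putting the components together}\label{sec:together}

We return to the original SDP. Let $F$ be the balanced barrier and $F_c(y):=F(y)+c^\top y$. Since $\Omega$ is bounded, $F_c$ has a minimizer $y_c$ for every $c$.

\subsection{One epoch}

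\begin{lemma}[Epoch]\label{lem:epoch}
Suppose that $y$ has gap at most $1/100$ for $F_c$. Let $c':=(1+\eta)c$ with $|\eta|\leq K/\sqrt n$. With high probability, $n^{9/4+C_1\alpha^2+o(1)}$ operations give a point with gap at most $1/1000$ for $F_{c'}$.
\end{lemma}
\begin{proof}
We check the hypotheses of Lemma~\ref{lem:descent}, and then supply its model steps by Theorem~\ref{thm:model}.

\emph{The initial gap.} At $y_c$ we have $c^\top d=\tr[MB_d]$ and $\tr M=\nu$. For a feasible $y_c+d$, put $z:=c^\top d/\nu$. Jensen's inequality, \eqref{eq:regular} and~\eqref{eq:s1} give
\begin{equation}\label{eq:jensen}
 D_F(y_c+d\|y_c)\geq\nu\psi(z)\geq\frac{\nu z^2}{2(1+|z|)}.
\end{equation}
For $d=y_{c'}-y_c$, the two divergences between the minimizers sum to $-\eta\nu z$. So $|z|\leq4|\eta|$, and both divergences are $O(K^2)$. For $d=y-y_c$, \eqref{eq:jensen} gives $|c^\top d|\leq\sqrt\nu$. Hence $y$ has gap $O(K^2)$ for $F_{c'}$. Lemma~\ref{lem:local-estimates}(a) gives $S(y_{c'})\preceq O(K^2)S(y)$. Thus Lemma~\ref{lem:descent} applies with $\Lambda=O(K^2)$. We take $s:=30\log n$.

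\emph{Model steps.} At an admissible point, form an anchor, and let $g$ be the gradient of $F_{c'}$ in its coordinates. Recall that $S/2\preceq\Sigma\preceq S$ and $s\geq2p$. By~\eqref{eq:sandwich}, \eqref{eq:s2} and monotonicity of the inverse,
\[
 \Psi(d)\leq\cQ_{1/s}(d)\ \text{ for all }d,\qquad
 \Psi(d)\geq\cQ_s(d)\ \text{ if }I+B_d\preceq n^{14}I\text{ in anchor coordinates}.
\]
Lemma~\ref{lem:descent}(a) and~(b) verify the hypotheses of Theorem~\ref{thm:model} with $\mu:=s\lambda\Lambda$ and $h^\circ:=d^\circ$. Its output satisfies~\eqref{eq:step}. After $\tO(1)$ such steps the gap is $\tO(1/N)\leq1/1000$.
\end{proof}

\subsection{Proof of the main algorithmic result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Preprocessing.} We use reverse path following~\cite{NN94}. The point $y_0$ minimizes $F_c$ for $c:=-\nabla F(y_0)$. If $y_0+d\in\Omega$, then $-c^\top d=-\tr[MB_d]\leq\nu$. So $\|c\|\leq\nu\kappa$. Run epochs with $\eta=-K/\sqrt n$ until $\|c\|\leq1/(1000\kappa)$. Then replace $c$ by $tb$, where $t:=1/(1000\kappa^2)$. The diameter of $\Omega$ is at most $2\kappa$, so the gap remains below $1/100$.

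\emph{The main loop.} Run epochs with $\eta=K/\sqrt n$ until $t\geq11n/\epsilon$.

\emph{Postprocessing.} Take steepest descent steps for $F_{tb}$, each in $n^{\omega+o(1)}$ time. By Lemma~\ref{lem:local-estimates}, the gap contracts by a factor $1-\Omega(1/\lambda)$ per step. So $\tO(1)$ steps give a point $y$ whose gradient $g$ has $\|g\|_*\leq1/n$. Whiten $S(y)$ by a Cholesky factor, and let $M$ be the computed weight, so that $g=tb-\cA(M)$.

Solve $\cA(B_d)=g$ exactly, using~\eqref{eq:hadamard}. Then $\|B_d\|_F^2=g^\top d\leq\|g\|_*\|M\|^{1/2}\|B_d\|_F$, and so $\|B_d\|_F\leq1$. The matrix $X:=(M+B_d)/t$ is positive definite and satisfies $\cA(X)=b$. Its duality gap is $\tr[M+B_d]/t\leq11n/t\leq\epsilon$. We return it in the original coordinates.

\emph{Running time.} There are $O((\sqrt n/K)\log(n\kappa/\epsilon))$ epochs, and $\sqrt n/K=n^{1/4-\alpha}$. By Lemma~\ref{lem:epoch}, the total cost is
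\[
 n^{5/2-\alpha+C_1\alpha^2+o(1)}\log(\kappa/\epsilon).
\]
The constant $C_1$ does not depend on $\alpha$. Choose $\alpha\leq1/(2C_1)$ small enough for Theorem~\ref{thm:model}, and let $\delta:=\alpha/3$. A union bound over the epochs gives the probability.
\end{proof}

\subsection{The Max-Cut relaxation}

\begin{corollary}[Max-Cut]\label{cor:maxcut}
Let $C$ be a symmetric $n\times n$ matrix with $\|C\|\leq1$, and let $0<\epsilon\leq1/2$. In $O(n^{5/2-\delta'}\log(1/\epsilon))$ operations, where $\delta':=\delta/2$, one can compute $X\succeq0$ with unit diagonal such that $\langle C,X\rangle$ is within $\epsilon$ of the maximum over all such matrices. The failure probability is at most $n^{-9}\log(1/\epsilon)$.
\end{corollary}
\begin{proof}
Use the slack $\diag(\diag(y)-C,\ 3n-\mathbf 1^\top y)$ and $b=\mathbf 1$. It has a rank-one representation of size $n+1$. Feasible points satisfy $y_i>-1$ and $\mathbf 1^\top y<3n$, so~\eqref{eq:bounded} holds with $y_0=2\cdot\mathbf 1$ and $\kappa=7n$.

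Theorem~\ref{thm:main} returns $y$ and a primal matrix with leading block $X'$ and last diagonal entry $x_0\geq0$. They satisfy $X'_{ii}=1+x_0$ and $\langle C,X'\rangle-3nx_0\geq\mathbf 1^\top y-\epsilon$. Let $X:=X'/(1+x_0)$. Since $\langle C,X\rangle\leq n$,
\[
 \langle C,X\rangle=\langle C,X'\rangle-x_0\langle C,X\rangle\geq\mathbf 1^\top y-\epsilon.
\]
By weak duality, $\mathbf 1^\top y$ is at least the maximum.
\end{proof}

\end{document}
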